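# Log-Determinant MAP Inference for Nonsymmetric Determinantal Point Processes: Hardness and an Equivalence with Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsymmetric determinantal point processes (NDPPs) model subsets whose items may attract or repel one another. Gartrell et al. (2021) proved that greedy maximum a posteriori (MAP) inference with budget $k$ attains a fraction of about $0.885/(2\kappa-1)$ of the optimal log-determinant. Here $\kappa=\log\sigma_{\max}/\log\sigma_{\min}$, the singular values range over principal submatrices of size at most $2k$, and $\sigma_{\min}>1$. We study how far a polynomial-time algorithm can improve this guarantee. An arbitrary subset already attains $1/\kappa$. We show that no algorithm attains more than $O(\log\kappa/\sqrt\kappa)$ unless $\mathrm P=\mathrm{NP}$, or more than $O(1/\kappa)$ if 3SAT requires time $2^{n^{\Omega(1)}}$. For symmetric kernels, in contrast, greedy attains $1-1/e$ for every $\kappa$. Under the Small-Set Expansion Hypothesis, it is NP-hard to beat the arbitrary subset by any constant, even when the singular values lie in a prescribed interval $[a,b]$ with $1<a<b$. For each such interval, NP-hardness of the corresponding gap problems, with $k$ a constant fraction of the ground set, is equivalent to that hypothesis.

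## 1 Introduction

Determinantal point processes (DPPs) are a standard tool for choosing a few items from a large collection, as in summarization and recommendation (Kulesza & Taskar, 2012). A symmetric kernel can only make items repel. Nonsymmetric kernels (Gartrell et al., 2019) also allow attraction, so that a tent in a shopping cart can make a groundsheet more likely. In either model, producing one good set of $k$ items is the task of MAP inference.

Gartrell et al. (2021) gave a fast greedy algorithm for this task on NDPPs, together with the first approximation guarantee. Their ratio decays with a spectral parameter $\kappa$, which reappears in later work on streaming inference (Reddy et al., 2022). There is no such decay for symmetric kernels. It could therefore be a feature of the analysis, of the algorithm, or of the problem itself. We show that, under complexity assumptions, it belongs to the problem. Our contributions are as follows.

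**Order of the ratio**: Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio tends to zero polynomially in $\kappa$. If 3SAT requires time $2^{n^{\Omega(1)}}$, the best ratio is $\Theta(1/\kappa)$. The strongest earlier hardness result that we know for this objective with a size constraint only excludes ratios extremely close to $1$ (Ohsaka, 2022).

**Exact ratio**: Assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathrm P\ne\mathrm{NP}$, the best ratio is exactly $1/\kappa$, which is attained without looking at the kernel. The published guarantee can then be improved by a factor of less than $2.27$, and no further. If also $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this remains true at the smallest order of rank that a fixed singular-value interval permits.

**A converse**: For each fixed singular-value interval, we also reduce the MAP gap problem to small-set expansion. The reduction uses the particular hypothesis of Gartrell et al., which controls submatrices of size $2k$ rather than $k$.

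## 2 Background

A kernel $L\in\mathbb R^{M\times M}$ gives each $Y\subseteq[M]$ probability proportional to $\det(L_Y)$. As in Gartrell et al. (2021), we work in the class $P_0^+$ of kernels with $L+L^\top\succeq0$. These are the matrices $VV^\top+BCB^\top$ with $C$ skew-symmetric, and their principal minors are nonnegative. For a budget $2\le k\le M$, let

$$
\mathrm{OPT}=\max_{|Y|=k}\log\det(L_Y).
$$

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values among all $L_Y$ with $1\le|Y|\le2k$. We always assume $\sigma_{\min}>1$, and write $\kappa_L=\log\sigma_{\max}/\log\sigma_{\min}$. An instance is *in the window* $[a,b]$ if $a\le\sigma_{\min}\le\sigma_{\max}\le b$.

An algorithm has *ratio* $\rho$ if it returns a $k$-set with $\log\det(L_Y)\ge\rho\cdot\mathrm{OPT}$. Algorithms are deterministic unless stated otherwise, their inputs are rational, and logarithms are natural. Theorem 2 of Gartrell et al. (2021) states that greedy has ratio

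$$
\frac{4(1-e^{-1/4})}{2\kappa_L-1}. \tag{1}
$$

Since $\det(L_Y)$ is the product of the singular values of $L_Y$, every $k$-set satisfies

$$
\log\det(L_Y)\ \ge\ k\log\sigma_{\min}\ \ge\ \mathrm{OPT}/\kappa_L. \tag{2}
$$

The ratio in (2) always exceeds (1), so the benchmark to beat is $1/\kappa_L$.

For symmetric kernels, greedy has ratio $1-1/e$, because the argument of Nemhauser et al. (1978) uses monotonicity and submodularity only on sets of size at most $2k$. The inapproximability results of Çivril & Magdon-Ismail (2013) and Ohsaka (2022) use symmetric kernels, so they cannot go below this constant. For NDPPs, Anari & Vuong (2022) approximate the determinant within $k^{O(k)}$. This is an additive error of $O(k\log k)$ in the log-determinant, which does not improve on (2) in a fixed window as $k$ grows.

Some of our results concern the following problem. For a matrix $W$, write $W(S,T)=\sum_{i\in S,j\in T}W_{ij}$. An instance of $\mathrm{GapSSE}(\eta)$, for $0<\eta<1/2$, consists of a symmetric nonnegative $n\times n$ matrix $W$ with unit row sums and an integer $2\le s\le n$. The task is to distinguish two cases:

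- **Yes:** some $s$-set $S$ has $W(S,S)\ge(1-\eta)s$.
- **No:** every $s$-set $S$ has $W(S,S)\le\eta s$.

SSEH (Raghavendra & Steurer, 2010), in its weighted form, asserts that for every $\eta$ there is a $\delta>0$ for which this problem is NP-hard with $s=\delta n$.

## 3 New kernel construction and a tight example for greedy

Our hard kernels have two kinds of items, indexed by the rows and the columns of a matrix $F$:

$$
L(t,F):=t\begin{pmatrix}I&F\\-F^\top&I\end{pmatrix},\qquad t>1.
$$

This is the form $V(I+C)V^\top$ used in the experiments of Gartrell et al. (2021), with $V=\sqrt t\,I$.

For a set $Y$ of items, let $F_Y$ be the submatrix of $F$ on the rows and columns in $Y$. Taking a Schur complement and computing $L_Y^\top L_Y$ give

$$
\log\det(L_Y)=|Y|\log t+\log\det(I+F_YF_Y^\top),\qquad
t\le\sigma_j(L_Y)\le t\sqrt{1+\|F_Y\|^2}. \tag{3}
$$

A single Hadamard block shows that greedy can be as bad as (2) allows, even when it is followed by extensive local search. This example combines ideas from the examples of Anari & Vuong (2020; 2022).

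**Proposition 1.** *Let $1<a<(1+\theta)a\le b$, and let $k\ge2$ be a power of two. There is a kernel in $P_0^+$ with $\sigma_{\min}=a$, $\sigma_{\max}=b$ and $\mathrm{OPT}=k\log b$ on which greedy attains only $k\log((1+\theta)a)$. No exchange of at most $2k\log(1+\theta)/(b^2/a^2-1)$ items improves its output.*

All proofs are in Appendix A.

To defeat every efficient algorithm, we must hide such a block in a combinatorial problem. An adjacency matrix is unsuitable, since (3) is maximized only when all singular values of $F_Y$ are large. We instead replace each vertex by a block of coordinates, called its *fiber*, and give each edge its own pair of singular vectors.

**Lemma 1.** *Consider a bipartite multigraph with $\ell_{uv}$ edges between left vertex $u$ and right vertex $v$. Give each vertex $w$ a fiber of size $D_w\ge\deg(w)$, where $D_w$ is a power of $4$. In time polynomial in $\sum_wD_w$, one can construct rational orthonormal systems $(x_e)$ and $(y_e)$, indexed by the edges, with the following properties.*

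1. *For an edge $e$ from $u$ to $v$, the vector $x_e$ is supported on the fiber of $u$, and $y_e$ on the fiber of $v$.*
2. *For $i$ in the fiber of $u$ and $j$ in the fiber of $v$, the matrix $U=\sum_ex_ey_e^\top$ satisfies*
$$U_{ij}^2\le\frac{36\,\ell_{uv}}{D_uD_v}.$$

Thus $U$ has one unit singular value for each edge. Its entries are also evenly spread, so choosing part of a fiber collects at most a proportional share of its weight, up to a constant. Placing orthogonal operators on the edges of a graph is familiar from quantum walks (Szegedy, 2004). We obtain the entry bound from bent functions (Rothaus, 1976).

## 4 Hardness of MAP inference

Table 1 compares our bounds with the earlier guarantee.

**Table 1:** Polynomial-time ratios for kernels in $P_0^+$ with $\sigma_{\min}>1$. Here $\gamma>0$ is any constant.

| Ratio | Status | Assumption | Source |
|---|---|---|---|
| $\approx0.885/(2\kappa-1)$ | attained by greedy | none | Gartrell et al. (2021) |
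| $1/\kappa$ | attained by every set | none | Eq. (2) |
| $C\log\kappa/\sqrt\kappa$ | impossible | $\mathrm P\ne\mathrm{NP}$ | Theorem 1 |
| $\Omega(\kappa^{-1+\gamma})$ on all instances | impossible | NP not in quasi-polynomial time | Theorem 1 |
| $C/\kappa$ | impossible | 3SAT requires time $2^{n^{\Omega(1)}}$ | Theorem 1 |
| $1/\kappa+\gamma$ | impossible | SSEH and $\mathrm P\ne\mathrm{NP}$ | Corollary 1 |

### 4.1 Dependence of the approximation ratio on $\kappa$

**Theorem 1.** *The following hold for kernels in $P_0^+$ with $\sigma_{\min}>1$.*

1. *There is an absolute constant $C$ such that, for every fixed $\kappa\ge2$, attaining ratio $C\log\kappa/\sqrt\kappa$ on instances with $\kappa_L\le\kappa$ is NP-hard.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm has ratio $\Omega(\kappa_L^{-1+\gamma})$ on all instances, for any fixed $\gamma\in(0,1)$.*
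3. *Suppose that, for some $c_0\in(0,1)$, 3SAT instances of size $n$ cannot be decided in time $O(2^{n^{c_0}})$. Then there is a constant $C=C(c_0)$ such that, for every fixed $\kappa\ge2$, no polynomial-time algorithm has ratio $C/\kappa$ on instances with $\kappa_L\le\kappa$.*

All three parts come from one reduction, in which items represent labels in a projection game. The difficulty is that a cardinality constraint cannot enforce one label per vertex. A set could spend its whole budget on many labels in a small part of the game.

We therefore group constraints into tuples using a sampler, as in fortification (Moshkovitz, 2014). Few tuples then benefit from such a choice of labels. These tuples may still have enough labels to fill the budget. However, their rows span a space of small dimension, so they contribute little to the log-determinant.

### 4.2 Equivalence with small-set expansion

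Fix rational numbers $1<a<b$. For an instance in the window $[a,b]$, define the normalized score of a $k$-set by

$$
\nu(Y)=\frac{\log\det(L_Y)-k\log a}{k\log(b/a)}\in[0,1].
$$

For $0<\varepsilon<1/2$, let $\mathrm{GapMAP}_{a,b}(\varepsilon)$ be the problem of distinguishing $\max_Y\nu(Y)\ge1-\varepsilon$ (Yes) from $\max_Y\nu(Y)\le\varepsilon$ (No). It asks whether the optimum is near the top or the bottom of the range that the window allows.

**Theorem 2.** *Let $R=b^2/a^2$. For fixed rational $\varepsilon,\eta\in(0,1/2)$, there are deterministic polynomial-time many-one reductions as follows.*

1. *$\mathrm{GapSSE}(\varepsilon/(432R))$ reduces to $\mathrm{GapMAP}_{a,b}(\varepsilon)$, with $k/M=s/n$. The kernel produced is $L=aI+A$, with $A$ skew-symmetric and $\|L\|\le b$.*
2. *$\mathrm{GapMAP}_{a,b}(\eta/(3R))$ reduces to $\mathrm{GapSSE}(\eta)$, with $s=k$ and $n=(1+\lceil2/\eta\rceil)M$.*

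The second reduction needs no bound on $\|L\|$. If a $k$-set nearly saturates the norm bound, then the bound for sets of size $2k$ forces it to interact weakly with any $k$ further items. This allows us to discard most entries of the kernel and obtain a graph of bounded weighted degree.

**Corollary 1.** *Fix rational $1<a<b$, and let $\kappa=\log b/\log a$.*

1. *SSEH holds if and only if, for every $\varepsilon$, there is a $\delta>0$ such that $\mathrm{GapMAP}_{a,b}(\varepsilon)$ is NP-hard with $k=\delta M$.*
2. *Under SSEH, for every $\gamma>0$, attaining ratio $1/\kappa+\gamma$ in the window $[a,b]$ is NP-hard.*
3. *The following are equivalent. (a) For some constant $\rho>1/\kappa$, a number in $[\rho\cdot\mathrm{OPT},\mathrm{OPT}]$ can be computed in polynomial time for all instances in the window. (b) For some $\eta$, $\mathrm{GapSSE}(\eta)$ is solvable in polynomial time, with $s$ part of the input.*

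The interval may be arbitrarily narrow. Under SSEH, even a small skew-symmetric perturbation of a multiple of the identity makes the arbitrary subset hard to beat.

### 4.3 Low-rank kernels

The algorithm of Gartrell et al. (2021) is designed for kernels of rank much smaller than $M$, whereas $L(t,F)$ has full rank. Standard arguments from compressed sensing (Foucart et al., 2010; Vershynin, 2012) show that low rank does not remove the obstacle.

**Proposition 2.** *Let $M\ge4k$.*

1. *Every instance in the window $[a,b]$ has*
$$\operatorname{rank}(L)\ge\frac{k\log(M/4k)}{2\log(1+3b/a)}.$$
2. *Let $L=aI+A$, with $A$ skew-symmetric and $\|L\|\le b$, and fix $\theta\in(0,1)$. A randomized polynomial-time algorithm returns $L'\in P_0^+$ of rank $O(\theta^{-2}k\log(M/k))$. With probability at least $2/3$, it satisfies $\|L'_Y-L_Y\|\le\theta b$ for all $|Y|\le2k$.*

**Corollary 2.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix rational $1<a<b$, and fix $\gamma>0$ and $h\ge1$. No polynomial-time algorithm has ratio $\log a/\log b+\gamma$ in the window $[a,b]$, even on instances with $M\ge k^h$ and rank $O_{a,b,\gamma}(k\log(M/k))$.*

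## 5 Conclusion

Unless $\mathrm P=\mathrm{NP}$, nonsymmetric kernels admit no constant-factor guarantee for log-determinant MAP inference, even when $\sigma_{\min}>1$. The bound of Gartrell et al. (2021) has the optimal order if 3SAT requires time $2^{n^{\Omega(1)}}$. Under SSEH and $\mathrm P\ne\mathrm{NP}$, the exact optimal ratio is $1/\kappa$. Assuming only $\mathrm P\ne\mathrm{NP}$, we leave a gap between $1/\kappa$ and $O(\log\kappa/\sqrt\kappa)$. Our results concern the worst case. They indicate that explaining the good performance of greedy on learned kernels will require information beyond the extreme singular values.

## A Proofs

### A.1 Proof of Proposition 1

Let $H$ be an orthogonal matrix of order $k/2$ with entries $\pm\sqrt{2/k}$. Set $\lambda^2=b^2/a^2-1$ and

$$L=L(a,\lambda H)\oplus(1+\theta)aI_k.$$

By (3), $\sigma_{\min}=a$ and $\sigma_{\max}=b$, and the first block attains $k\log b$.

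While only items of the second block have been chosen, another such item multiplies the determinant by $(1+\theta)a$. An item of the first block multiplies it by $a$. Greedy therefore returns the second block.

Now exchange $j$ of its items for a set $Y$ in the first block. The log-determinant changes by

$$
\log\det(I+\lambda^2H_YH_Y^\top)-j\log(1+\theta)\ \le\ \frac{\lambda^2j^2}{2k}-j\log(1+\theta),
$$

because $\|H_Y\|_F^2\le(j/2)^2(2/k)$. This is nonpositive in the stated range. ∎

### A.2 Proof of Lemma 1

Identify integers with their binary expansions. On a fiber $\{0,\dots,D-1\}$, the Walsh vectors

$$h_z(i)=D^{-1/2}(-1)^{\langle z,i\rangle},\qquad 0\le z<D,$$

form an orthonormal basis. They are rational because $D$ is a power of $4$.

Use the base-$4$ expansion of $\ell_{uv}$ to split the edges between $u$ and $v$ into bundles of sizes $4^p$, with at most three bundles for each $p$. At each vertex, order the incident bundles by nonincreasing size and assign them consecutive intervals of indices, starting at $0$. The intervals fit in the fiber, and a bundle of size $4^p$ starts at a multiple of $4^p$.

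Consider a bundle of size $4^p$ whose intervals start at $z_u$ and $z_v$. Number its edges by $0\le m<4^p$, and split $m$ into two $p$-bit strings $(m',m'')$. For the edge $e$ numbered $m$, set

$$
x_e=(-1)^{\langle m',m''\rangle}h_{z_u+m},\qquad y_e=h_{z_v+m}
$$

on the respective fibers. No basis vector is used twice, so both systems are orthonormal.

The additions $z_u+m$ and $z_v+m$ involve no carries. Let $(w',w'')$ be the lowest $2p$ bits of $i\oplus j$. The bundle's contribution to $U_{ij}$ is

$$
\pm\frac1{\sqrt{D_uD_v}}\sum_{m',m''}(-1)^{\langle m',m''\rangle+\langle m',w'\rangle+\langle m'',w''\rangle}
=\pm\frac{2^p}{\sqrt{D_uD_v}},
$$

since the sum over $m'$ vanishes unless $m''=w'$. Finally, $3\sum_{p:\,4^p\le\ell_{uv}}2^p\le6\sqrt{\ell_{uv}}$. ∎

### A.3 Proof of Theorem 1

A *projection game* has variables taking values in $[q]$ and a list of $N$ constraints. A constraint $c$ consists of variables $v_{c,1},\dots,v_{c,r}$ and a nonempty set $\Sigma_c\subseteq[q]^r$ of at most $Q$ allowed answers. Every variable occurs in some constraint. The *value* of the game is

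$$
\max_{\tau}\ \mathbb E_c\ \max_{\alpha\in\Sigma_c}\ \Pr_{j\in[r]}\big[\alpha_j=\tau(v_{c,j})\big],
$$

where $\tau$ ranges over assignments to the variables.

We use two published reductions from 3SAT instances of size $n$. Both map satisfiable formulas to games of value $1$, and unsatisfiable formulas to games of value at most a chosen $\zeta\le1/2$.

- **(F1)** (Arora et al., 1998; Raz, 1998.) One can take $r,q,Q\le\zeta^{-O(1)}$, with $N$ and the running time at most $n^{O(\log(1/\zeta))}$.
- **(F2)** (Moshkovitz & Raz, 2010.) For $\zeta\ge1/n$, one can take $N,r\le n^{O(1)}$, $q\le\zeta^{-O(1)}$ and $\log Q\le\zeta^{-O(1)}$, with running time $\mathrm{poly}(n,Q)$.

These results are usually stated for label cover on a bipartite graph. To obtain our format, list each left vertex once per incident edge, and repeat its edges cyclically up to the maximum left degree. This preserves value $1$ and at most doubles the value.

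An *$(\varepsilon,\beta)$-sampler* is a list $\mathcal U$ of $d$-tuples of constraints with two properties:

- Each coordinate of a uniformly random tuple is a uniformly random constraint.
- For every $[0,1]$-valued function on constraints with mean at most $\varepsilon$, at most a $\beta$ fraction of the tuples have average greater than $2\varepsilon$.

**Lemma 2.** *Let $\kappa\ge2$, let $\lambda\ge1$ be an integer, and let $\mathcal U$ be an $(\varepsilon,1/(q\kappa))$-sampler for a game. In time polynomial in $|\mathcal U|drqQ^d\kappa\lambda$, one can either certify that the value is below $1$, or construct a MAP instance with $k\le8|\mathcal U|dr$ and $\kappa_L\le\kappa$ that has the following properties. Put*

$$\Gamma=\min\{k,Q^{d/2}\},\qquad\Lambda=\log(1+\lambda^2\Gamma^2).$$

- *If the value is $1$, then $\mathrm{OPT}\ge(k/8)\log(1+\lambda^2)$.*
- *If the value is at most $\varepsilon^2/32$, then $\mathrm{OPT}\le k(3\Lambda/\kappa+72\lambda^2\varepsilon)$.*

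The proof of Lemma 2 is in Appendix A.4. By the lemma, an algorithm distinguishes the two cases if its ratio is at least $2\rho_*$, where

$$
\rho_*=\frac{24\,(\Lambda/\kappa+24\lambda^2\varepsilon)}{\log(1+\lambda^2)}. \tag{4}
$$

*Part 1.* Set $\lambda=1$ and $\varepsilon=\log\kappa/\sqrt\kappa$. Apply (F1) with $\zeta=\varepsilon^2/32$, so that $q,Q\le\kappa^{O(1)}$. Let $\mathcal U$ consist of all $d$-tuples, where

$$d=\lceil3\log(q\kappa)/\varepsilon\rceil=O(\sqrt\kappa).$$

By the Chernoff bound, this is a sampler with $\beta=e^{-\varepsilon d/3}\le1/(q\kappa)$. We have $\Lambda\le\log(1+Q^d)=O(\sqrt\kappa\log\kappa)$, so $\rho_*=O(\log\kappa/\sqrt\kappa)$. For fixed $\kappa$, the reduction takes polynomial time.

*A smaller sampler.* For the other two parts, start with a game that has $N_0$ constraints and $\zeta=\varepsilon^2/64$. Put $d=\lceil q\kappa/\varepsilon\rceil$. Choose a prime $N$ between $\max(N_0,d)$ and twice that number, and repeat the constraint list cyclically to length $N$. This preserves value $1$ and at most doubles the value.

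Index the constraints by $\mathbb F_N$, and take the $N^2$ tuples $(x+iy)_{0\le i<d}$ with $x,y\in\mathbb F_N$. Their coordinates are uniform and pairwise independent. For a $[0,1]$-valued function with mean at most $\varepsilon$, the tuple average has variance at most $\varepsilon/d$. Chebyshev's inequality gives $\beta\le1/(\varepsilon d)\le1/(q\kappa)$.

*Part 2.* Fix an integer $h>2/\gamma$. Set $\kappa=\lceil\log n\rceil^h$, $\varepsilon=1/\kappa$ and $\lambda=1$, and use (F1). Then $d,q,Q$ are polylogarithmic in $n$ and $\log k=O(\log n\log\log n)$. The reduction takes quasi-polynomial time, and

$$\rho_*=O(\log^2n/\kappa)=O(\kappa^{-1+2/h})=o(\kappa^{-1+\gamma}).$$

Since $\kappa_L\le\kappa$, the supposed algorithm decides 3SAT for large $n$.

*Part 3.* Fix $\kappa$ and a small $\xi>0$. Set $\lambda=\lceil n^\xi\rceil$ and $\varepsilon=\lambda^{-2}$, and use (F2). For large $n$, we have $k\le n^{O(1)}$ and $d\log Q\le n^{O(\xi)}$, with absolute constants in the exponents. Hence $\Lambda=O(\log n)$, and (4) gives $\rho_*=O(1/(\xi\kappa))$ once $\log n\ge\kappa$.

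The reduction and the supposed algorithm together take time $\exp(n^{O(\xi)})$. Choosing $\xi$ to be a small enough multiple of $c_0$ contradicts the assumption. ∎

### A.4 Proof of Lemma 2

*Construction.* Form a bipartite multigraph with the tuples $u\in\mathcal U$ on the left and the variables on the right. Each of the $dr$ variable occurrences in $u$ gives one edge, so there are $m=|\mathcal U|dr$ edges. Let $\mu$ be the distribution of $v_{c,j}$ for uniform $c$ and $j$. By the first sampler property, $\deg(v)=m\mu(v)$.

Let $D_w$ be the least power of $4$ that is at least $\deg(w)$, and take $U$ from Lemma 1. Set $k=\sum_wD_w$, so that $2m\le k\le8m$.

A *label* of $u$ is an assignment $\alpha$ to the variables occurring in $u$ that satisfies all $d$ of its constraints. Each tuple has at most $Q^d$ labels. If some tuple has none, the value is below $1$ and we stop.

Otherwise, define a matrix $F$. Its rows are the triples $(u,\alpha,i)$, with $\alpha$ a label of $u$ and $i$ in the fiber of $u$. Its columns are the triples $(v,z,j)$, with $z\in[q]$ and $j$ in the fiber of $v$. Its entries are

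$$
F_{(u,\alpha,i),(v,z,j)}=
\begin{cases}
U_{ij}&\text{if $v$ occurs in $u$ and }\alpha(v)=z,\\
0&\text{otherwise.}
\end{cases}
$$

Choose a rational $t$ with $\Lambda/\kappa\le\log t\le2\Lambda/\kappa$. The instance is $L=L(t,\lambda F)$ with budget $k$.

For an edge $e$ with right endpoint $v_e$, let $y_e^z$ be the vector $y_e$ placed on the columns $(v_e,z,\cdot)$. The vectors $y_e^z$, over all pairs $(e,z)$, are orthonormal. Row $(u,\alpha,i)$ of $F$ equals

$$
\sum_{e\text{ incident to }u}x_e(i)\,\big(y_e^{\alpha(v_e)}\big)^\top. \tag{5}
$$

*Singular values.* Entries of $F$ have absolute value at most $1$, so $\|F_Y\|\le k$ when $|Y|\le2k$. For a second bound, divide the rows into at most $Q^d$ groups, each using at most one label per tuple. By (5) and orthonormality, each group has operator norm at most $1$, so $\|F\|\le Q^{d/2}$.

Thus $\|F_Y\|\le\Gamma$ whenever $|Y|\le2k$. By (3), $\sigma_{\min}=t>1$ and

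$$
\kappa_L\le1+\frac{\Lambda}{2\log t}\le1+\frac\kappa2\le\kappa.
$$

*Completeness.* Suppose $\tau$ satisfies every constraint. Let $Y$ consist of the rows whose label is the restriction of $\tau$ and the columns with $z=\tau(v)$. Then $|Y|=k$ and $F_Y=U$. Since $U$ has $m\ge k/8$ unit singular values, (3) gives $\mathrm{OPT}\ge(k/8)\log(1+\lambda^2)$.

*Soundness.* Suppose the value is at most $\varepsilon^2/32$, and fix any $k$-set $Y$. Let $g(v,z)\in[0,1]$ be the fraction of the columns $(v,z,\cdot)$ that lie in $Y$. Since $\mu(v)\le D_v/m$,

$$
\sum_v\mu(v)\sum_zg(v,z)\le k/m\le8. \tag{6}
$$

For each constraint $c$, define

$$
f(c)=\max_{\alpha\in\Sigma_c}\frac1r\sum_{j=1}^rg(v_{c,j},\alpha_j),
$$

and fix an answer attaining the maximum.

We claim that $\mathbb E_cf(c)\le\varepsilon$. Call $v$ *heavy* if $\sum_zg(v,z)>16/\varepsilon$. By (6), heavy variables have $\mu$-mass at most $\varepsilon/2$. Since $g\le1$, they contribute at most $\varepsilon/2$ to $\mathbb E_cf(c)$.

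Give each remaining variable $v$ a random value that equals $z$ with probability at least $\varepsilon g(v,z)/16$, and assign the heavy variables arbitrarily. The expected agreement with the fixed answers is at least $\varepsilon/16$ times the contribution of the non-heavy variables. It is also at most the value of the game. That contribution is therefore at most $(16/\varepsilon)(\varepsilon^2/32)=\varepsilon/2$, which proves the claim.

Call a tuple $u=(c_1,\dots,c_d)$ *bad* if the average of $f$ over it exceeds $2\varepsilon$. At most a $1/(q\kappa)$ fraction of the tuples are bad. If $u$ is not bad, Lemma 1 bounds the squared norm of any row $(u,\alpha,i)$ of $F_Y$ by

$$
\sum_{v\text{ in }u}g(v,\alpha(v))\,D_v\,\frac{36\,\ell_{uv}}{D_uD_v}
\ \le\ \frac{36}{d}\sum_{p=1}^df(c_p)\ \le\ 72\varepsilon.
$$

By (5), all rows belonging to one tuple lie in a space of dimension at most $drq$, however many labels are used. Let $G$ consist of the rows of $F_Y$ that belong to bad tuples. Then

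$$
\operatorname{rank}(G)\le\frac{|\mathcal U|}{q\kappa}\,drq\le\frac k\kappa,\qquad\|G\|\le\Gamma.
$$

Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Take the bad rows as one block and each other row as its own block. This gives

$$
\log\det(I+\lambda^2F_YF_Y^\top)\ \le\ \frac{k\Lambda}{\kappa}+72\lambda^2\varepsilon k.
$$

Adding $k\log t\le2k\Lambda/\kappa$ completes the proof. ∎

### A.5 Proof of Theorem 2

We first compare the score $\nu$ with the quadratic quantity

$$
\omega(Y)=\frac{\|L_Y\|_F^2-ka^2}{k(b^2-a^2)}.
$$

Put $x_j=(\sigma_j(L_Y)^2-a^2)/(b^2-a^2)\in[0,1]$ and $\varphi(x)=\log(1+(R-1)x)/\log R$. Then $\omega(Y)$ is the average of the $x_j$, and $\nu(Y)$ is the average of the $\varphi(x_j)$.

The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(1)=1$. Since $1-1/R\le\log R\le R-1$, its derivative on $[0,1]$ lies in $[1/R,R]$. Therefore

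$$
\omega\le\nu\le R\omega,\qquad 1-\omega\le R(1-\nu). \tag{7}
$$

**Part 1.** Let $(W,s)$ be an instance of $\mathrm{GapSSE}(\eta)$ with $\eta=\varepsilon/(432R)$. Let $D$ be the least power of $4$ that is at least $n/\eta$. Apply Lemma 1 to two copies of $[n]$, with $\ell_{uv}=\lfloor DW_{uv}\rfloor$ and all fibers of size $D$. Choose a rational $\lambda$ with $(1-\eta)(R-1)\le\lambda^2\le R-1$, and output

$$
L=L(a,\lambda U),\qquad M=2Dn,\qquad k=2Ds.
$$

Since $\|U\|\le1$, Eq. (3) puts the singular values of every principal submatrix in $[a,b]$. Moreover,

$$
\omega(Y)=\frac{\lambda^2}{R-1}\cdot\frac{\|U_Y\|_F^2}{Ds}.
$$

*Yes case.* Let $S$ be the promised set, and let $Y$ consist of both fibers of each vertex of $S$. Each edge between the two copies of $S$ contributes $1$ to $\|U_Y\|_F^2$, so

$$
\|U_Y\|_F^2\ge DW(S,S)-s^2\ge(1-2\eta)Ds.
$$

Hence $\nu(Y)\ge\omega(Y)\ge1-3\eta\ge1-\varepsilon$.

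*No case.* If $s\le|X|\le2s$, a random $s$-subset of $X$ contains any given one or two elements with probability at least $(s-1)/(4s-2)\ge1/6$. Thus $W(X,X)\le6\eta s$. Taking $X=S\cup T$ gives

$$
W(S,T)\le6\eta s\qquad\text{for all $s$-sets }S,T. \tag{8}
$$

Given a $k$-set $Y$, let $f_u$ and $g_u$ be the fractions of the left and right fibers of $u$ that it contains. The vector $z=(f+g)/2$ lies in $[0,1]^n$ and has sum $s$. It is therefore a convex combination of indicators of $s$-sets, and (8) gives $z^\top Wz\le6\eta s$. By Lemma 1 and the symmetry and nonnegativity of $W$,

$$
\|U_Y\|_F^2\le36D\,f^\top Wg\le72D\,z^\top Wz\le432\eta Ds.
$$

Hence $\nu(Y)\le432R\eta=\varepsilon$.

**Part 2.** Let $(L,k)$ be an instance of $\mathrm{GapMAP}_{a,b}(\varepsilon)$ with $\varepsilon=\eta/(3R)$. Define

$$
W_{ij}=\frac{(L_{ij}^2+L_{ji}^2)/2-a^2\,\mathbf 1[i=j]}{b^2-a^2}.
$$

This matrix is symmetric, and it is nonnegative because $L_{ii}\ge a$. Every $k$-set has $W(Y,Y)=k\omega(Y)$. If $|X|\le2k$, all rows and columns of $L_X$ have norm at most $b$. Consequently,

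$$
W(\{i\},X)\le1\qquad\text{whenever }i\in X\text{ and }|X|\le2k. \tag{9}
$$

Append zero rows and columns until the order is $n=(1+\lceil2/\eta\rceil)M$. This preserves (9).

Let $T_i$ consist of $i$ and the $2k-1$ other indices $j$ with the largest $W_{ij}$, breaking ties arbitrarily. Obtain $W'$ by keeping the entry $W_{ij}$ when both $j\in T_i$ and $i\in T_j$, and setting it to zero otherwise. Then $W'$ is symmetric, and its row sums are at most $1$ by (9).

Let $p_i=1-\sum_jW'_{ij}$, and output

$$
W''=W'+\frac{pp^\top}{\sum_ip_i},\qquad s=k.
$$

This matrix is symmetric and nonnegative, with unit row sums. The appended vertices give $\sum_ip_i\ge2k/\eta$, so the last term adds at most $\eta k/2$ to the weight inside any $k$-set.

*No case.* For any $k$-set $S$, extend its original items to a $k$-set $Y\subseteq[M]$. By (7),

$$W''(S,S)\le k\omega(Y)+\eta k/2\le(\varepsilon+\eta/2)k\le\eta k.$$

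*Yes case.* Take $Y$ with $\nu(Y)\ge1-\varepsilon$. For $i\in Y$, put $\Delta_i=1-W(\{i\},Y)\ge0$. By (7),

$$\sum_{i\in Y}\Delta_i=k(1-\omega(Y))\le R\varepsilon k.$$

Choose a $k$-set $Z_i\subseteq T_i\setminus Y$, which is possible because $|T_i|=2k$. Applying (9) to $Y\cup Z_i$ gives $W(\{i\},Z_i)\le\Delta_i$. By the definition of $T_i$, every $j\in Y\setminus T_i$ then has $W_{ij}\le\Delta_i/k$. Hence $W(\{i\},Y\setminus T_i)\le\Delta_i$.

Each deleted entry is excluded by one of its two endpoints. Therefore

$$
W''(Y,Y)\ \ge\ W(Y,Y)-2\sum_{i\in Y}\Delta_i\ =\ k-3\sum_{i\in Y}\Delta_i\ \ge\ (1-\eta)k.\qquad∎
$$

### A.6 Proof of Corollary 1

Both reductions in Theorem 2 send a constant budget fraction to a constant budget fraction. This proves part 1.

Write $\Delta=\log(b/a)$. Suppose that we can compute a number in $[\rho\cdot\mathrm{OPT},\mathrm{OPT}]$, where $\rho=1/\kappa+\gamma\le1$. Take a rational $\varepsilon\le\gamma/2$. On a Yes instance, the number is at least

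$$
k\rho(\log b-\varepsilon\Delta)\ \ge\ k(\log a+\gamma\log b-\varepsilon\Delta)\ >\ k(\log a+\varepsilon\Delta).
$$

On a No instance, it is at most the last expression. So we can solve $\mathrm{GapMAP}_{a,b}(\varepsilon)$. With the first reduction, this proves part 2 and the implication from (a) to (b).

If (b) holds, the second reduction solves $\mathrm{GapMAP}_{a,b}(\varepsilon)$ for some $\varepsilon$. Run this procedure, with its polynomial time bound enforced, on an arbitrary instance in the window.

- If it answers Yes, then $\mathrm{OPT}/k\in[\log a+\varepsilon\Delta,\ \log b]$.
- Otherwise, $\mathrm{OPT}/k\in[\log a,\ \log b-\varepsilon\Delta]$.

In both intervals, the ratio of the endpoints is a constant greater than $1/\kappa$. Returning $k$ times a close rational lower bound on the left endpoint proves (a). ∎

### A.7 Proof of Proposition 2

*Part 1.* Consider the norm $\|y\|_*=\max_{|Y|\le2k}\|y_Y\|_2$. If $x$ is a unit vector with at most $k$ nonzero entries, then $\|(Lx)_Z\|_2\le b$ for every $|Z|\le k$. Thus $\|Lx\|_*\le\sqrt2\,b$. If $w$ has at most $2k$ nonzero entries, restricting to its support gives $\|Lw\|_*\ge a\|w\|_2$.

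There are at least $(M/4k)^{k/2}$ subsets of $[M]$ of size $k$ whose pairwise intersections have size below $k/2$ (Foucart et al., 2010). Their normalized indicators are at pairwise Euclidean distance at least $1$. Their images under $L$ are therefore $a$-separated points in a $\|\cdot\|_*$-ball of radius $\sqrt2\,b$ in the range of $L$. Comparing volumes gives

$$(M/4k)^{k/2}\le(1+2\sqrt2\,b/a)^{\operatorname{rank}(L)},$$

which implies the claim.

*Part 2.* Let $\Phi$ be an $m\times M$ matrix of independent uniform signs, and set

$$
P=\Phi^\top\Phi/m,\qquad L'=aP+\tfrac12(PA+AP).
$$

The first term is positive semidefinite and the second is skew-symmetric, so $L'\in P_0^+$. Its rank is at most $2m$.

Fix a subspace $E$ of dimension at most $4k$. Except with probability $2\exp(O(k)-\Omega(\theta^2m))$, we have $|x^\top(P-I)y|\le(\theta/2)\|x\|\|y\|$ for all $x,y\in E$ (Vershynin, 2012, Theorem 5.39).

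Apply this to $E_Y=\operatorname{span}\{e_i,Ae_i:i\in Y\}$ for each of the at most $(eM/2k)^{2k}$ sets of size $2k$. A union bound succeeds with $m=O(\theta^{-2}k\log(M/k))$. For unit vectors $x,y$ supported on $Y$, we then have

$$
|x^\top(L'-L)y|\le\frac\theta2\,(a+\|A\|)\le\theta b.\qquad∎
$$

### A.8 Proof of Corollary 2

Choose small rational $\theta,\varepsilon>0$, and put $a'=a+\theta b$ and $b'=b-\theta b$. Under SSEH, the first reduction of Theorem 2 gives NP-hard instances of $\mathrm{GapMAP}_{a',b'}(\varepsilon)$ of the form $L(a',F)$, with norm at most $b'$.

Append zero rows to $F$ until $M\ge\max(k^h,4k)$. This leaves $\mathrm{OPT}$ unchanged, because $\det(I+F_YF_Y^\top)$ is nondecreasing in $Y$ and is unaffected by zero rows.

Now apply part 2 of Proposition 2. With probability at least $2/3$, every singular value of every $L_Y$ with $|Y|\le2k$ moves by at most $\theta b$. The new instance is then in the window $[a,b]$, it has the required rank, and its optimum differs by at most $k\theta b/a$.

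As $\theta,\varepsilon\to0$, the ratio between the upper bound on $\mathrm{OPT}$ in the No case and the lower bound in the Yes case tends to $\log a/\log b$. For small enough $\theta$ and $\varepsilon$, depending only on $a$, $b$ and $\gamma$, the supposed algorithm distinguishes the two cases. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
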